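# Re-clustering Frozen Embeddings: A Sharp Threshold for Negative Mining-aware Mini-batching

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme classifiers such as NGAME obtain hard negatives by building mini-batches out of clusters of data points. The clusters are recomputed periodically because the embeddings move. This paper asks how many clusterings are needed when the embeddings do not move and already give perfect retrieval. For $N$ random embeddings in dimension $D=\Theta(\log N)$, split into $K$ clusters of near-optimal $k$-means cost, the answer is
$$m^*=(K^{2/D}-1)(N^{2/D}-1).$$
Take one cluster per batch and a margin above the cluster radius. With fewer than $m^*$ clusterings, every near-minimizer of the in-batch triplet loss has training precision tending to zero, whichever algorithm produces the clusterings. With more than $m^*$ independently seeded clusterings, the precision tends to one. For independently seeded clusterings the paper also gives the phase diagram over all margins and numbers of clusters per batch, and finds the same threshold for the softmax loss.

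## 1 Introduction

**Overview**: Extreme classification (XC) involves too many labels to train on every negative. NGAME [1] clusters the data point embeddings, assembles mini-batches from whole clusters, and uses the positive labels of each point as negatives for the others. Its first module, M1, trains an encoder. Its second module, M2, freezes the encoder and refines one classifier per label, starting from the label's embedding.

**Why Re-cluster?**: The usual reason to refresh the clusters is that they go stale. This reason does not apply in M2, so one accurate clustering might be expected to last for the whole module. However, the negatives from one cluster all push a classifier in nearly the same direction, away from the cluster centre. Enlarging the cluster does not average out this push. The classifier can drift until its data point is captured by labels from other clusters. Further clusterings supply different directions, and the question is how many are required.

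**Contributions**: This paper answers the question for isotropic embeddings with one label per data point.

1. It proves that the training precision jumps from $0$ to $1$ at $m^*$ clusterings (Theorem 1). For clusters of size $N^{o(1)}$, $m$ clusterings support $(1+\sqrt m)^{D/2}$ labels, up to subexponential factors.
2. The failure below $m^*$ is proved for all clusterings of near-optimal cost. They may depend on the data and on each other in any way, so no coordination improves on independent restarts.
3. It determines the effect of the margin and of mixing several clusters in a batch (Theorem 2). Failure can occur with vanishing training loss, and for an interval of margins no fixed number of extra clusters per batch prevents it.
4. It extends the threshold to the softmax loss (Theorem 3).

## 2 Related Work

**Clustered Mini-batches**: TAS [2] and the pretraining scheme of [3] cluster once, whereas NGAME re-clusters. The analysis in [1] bounds the fraction of all data point-label pairs that are missed hard negatives, and derives approximate stationarity. B3 [4] bounds the gap between batch and global losses. These results do not determine the precision of the trained model. In the model below, the missed fraction bounded in [1] is exponentially small at any fixed hardness radius below $\sqrt2$, on both sides of the threshold.

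**Risks of Fixed Negatives**: The closest earlier work is by Zhan et al. [5], who observe that a model with zero loss on static hard negatives can rank arbitrarily badly. That worst-case statement does not say whether training must produce such a model. ASTRA [6] documents the harm from stale negatives and proves stationarity for a reweighted mixture of hard and uniform negatives. Fixed batches are also known to change the minimizers of contrastive losses [7, 8]. The present results concern every near-minimizer on typical data, and locate the exact point at which the harm stops.

**Information Theory**: The proofs borrow several ideas. The optimality of random spherical codebooks is classical [9]. The auxiliary noisy observation and the use of the entropy power inequality come from Ozarow's converse for multiple descriptions [10]; see [11] for more than two descriptions. The inequality relating entropy to Gaussian couplings is taken from [12], and sphere coverings are used for related width bounds in [13].

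## 3 Classifier Training with $m$ Clusterings

**Notation**: The frozen embeddings $x_1,\dots,x_N$ are independent and uniform on the unit sphere of $\mathbb R^D$. Label $i$ is the only positive of data point $i$, and its embedding is also $x_i$. The classifiers $W=(w_1,\dots,w_N)$ have norm at most one. The training precision $\mathrm{P@1}(W)$ is the fraction of $i$ with $\langle x_i,w_i\rangle>\langle x_i,w_j\rangle$ for all $j\ne i$. The initialization $w_i=x_i$ has precision one.

A *clustering* partitions $[N]$ into $K$ clusters of size $C=N/K$ and gives each cluster a centre of norm at most one. Its cost is $\frac1N\sum_i\|x_i-c(i)\|^2$, where $c(i)$ is the centre assigned to $i$. Limits are taken with
$$D\to\infty,\qquad C\to\infty,\qquad K^{2/D}\to\kappa,\qquad N^{2/D}\to\beta,\qquad 1<\kappa\le\beta<\infty .$$
Put
$$\rho=\kappa^{-1/2},\quad a=\sqrt{1-\rho^2},\quad \rho_N=\beta^{-1/2},\quad a_N=\sqrt{1-\rho_N^2},\quad m^*=(\kappa-1)(\beta-1).$$

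**Training Objective**: There are $m$ clusterings, with centre maps $c_1,\dots,c_m$. A batch $B$ is drawn by choosing one clustering uniformly, and then $\lambda+1$ of its clusters uniformly without replacement. Its size is $S=(\lambda+1)C$. The expected in-batch triplet loss is
$$\mathcal L(W)=\mathbb E_B\,\frac1{SC}\sum_{i\ne j\in B}\big[\gamma+\langle x_i,w_j\rangle-\langle x_i,w_i\rangle\big]_+ .$$
The integers $m\ge1$, $\lambda\ge0$ and the margin $\gamma>0$ are fixed. The problem is convex, and a *near-minimizer* is any $W$ whose loss is within $o(1)$ of the minimum.

Requiring unit classifiers, as NGAME does, changes the minimum by $o(1)$: each $w_j$ can be brought to unit norm by adding a multiple of one fixed direction. The results therefore cover that case too.

**Where the Threshold Comes From**: Let $\bar c_j=\frac1m\sum_tc_t(j)$. If $\lambda=0$ and all hinges are active, the loss is linear, and $w_j$ aligns with $x_j-\bar c_j$. For independent clusterings this direction makes an angle $\theta_*$ with $x_j$. The nearest of $N$ unrelated directions makes an angle $\theta_N$. These angles satisfy
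$$\tan\theta_*=\sqrt{(\kappa-1)/m},\qquad \tan\theta_N=1/\sqrt{\beta-1},$$
and they coincide at $m=m^*$. A proof has to exclude two ways around this calculation. Coordinated clusterings might make the pushes cancel, and the classifiers might occupy a thin part of the sphere where they compete less.

## 4 Theoretical Analysis

The smallest possible cost of a clustering is $\rho^2+o(1)$ (Lemma 2), so $\rho$ is the cluster radius.

**Definition 1** (Optimal clustering). A clustering is *optimal* if its cost is at most $\rho^2+o(1)$.

**Definition 2** (Independently seeded clusterings). Optimal clusterings are *independently seeded* if their centres are $a\,u_{tk}$, for $t\in[m]$ and $k\in[K]$, where the seeds $u_{tk}$ are uniform unit vectors independent of each other and of the data.

Only the partitions enter the loss. Balanced $k$-means, started from random seeds and run for any fixed number of iterations, produces partitions that satisfy Definition 2 (Lemma 2). All conclusions below hold with probability tending to one.

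**Theorem 1** (Re-clustering Threshold). *Let $\lambda=0$ and $\gamma>\rho$.*

*(a) If $m<m^*$, then for any $m$ optimal clusterings, every near-minimizer of $\mathcal L$ has $\mathrm{P@1}\to0$.*

*(b) If $m>m^*$, then for $m$ independently seeded clusterings, every near-minimizer of $\mathcal L$ has $\mathrm{P@1}\to1$.*

Clusters small enough to fit in a practical batch correspond to $\kappa=\beta$.

**Corollary 1.** *If $C=N^{o(1)}$, the transition occurs at $N^{2/D}=1+\sqrt m$. For a single static clustering it occurs at $D=2\log_2N$.*

At small margins the loss has many near-minimizers. To select those closest to the initialization, let
$$\mathcal L_\mu(W)=\mathcal L(W)+\frac{2\mu}N\sum_j\big(1-\langle x_j,w_j\rangle\big).$$
For unit classifiers this is a ridge penalty on the residuals $w_j-x_j$ learnt in M2. Also put
$$\nu=a\rho/\sqrt m,\qquad \gamma_0=\rho^2a_N+\nu\rho_N,\qquad m_\lambda=m(1+\lambda\kappa)^2 .$$

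**Theorem 2** (Phase Diagram). *Let the clusterings be independently seeded.*

*(a) Suppose that $m<m^*$, that $\gamma>\gamma_0$, and that either $\gamma<a_N$ or $m_\lambda<m^*$. Then for $\mu=0$ and all sufficiently small fixed $\mu>0$, every near-minimizer of $\mathcal L_\mu$ has $\mathrm{P@1}\to0$.*

*(b) Suppose that $m>m^*$, or that $\gamma<\gamma_0$, or that both $\gamma>a_N$ and $m_\lambda>m^*$. Then for each fixed $\mu>0$, every near-minimizer of $\mathcal L_\mu$ has $\mathrm{P@1}\to1$.*

The two cases cover all parameters except the boundaries. When $m<m^*$, the failing margins include the nonempty interval $\gamma_0<\gamma\le\sqrt{\rho^4+\nu^2}$, on which $\min\mathcal L\to0$.

Finally, consider the softmax loss at a fixed temperature $T>0$:
$$\mathcal L^T(W)=\mathbb E_B\,\frac1S\sum_{i\in B}\log\Big(\frac1C\sum_{j\in B}e^{\langle x_i,\,w_j-w_i\rangle/T}\Big).$$

**Theorem 3** (Softmax Loss). *Let the clusterings be independently seeded. If $m>m^*$, every near-minimizer of $\mathcal L^T$ has $\mathrm{P@1}\to1$. If $m<m^*$, every near-minimizer has $\mathrm{P@1}\to0$, provided that $\lambda=0$ or $T$ is sufficiently small.*

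Appendix A contains the proofs.

## 5 Conclusions and Future Work

Re-clustering is needed even when nothing has gone stale. A typical in-cluster negative has initial score $a^2+o(1)$ for every $m$, so the hardness of the negatives does not distinguish success from failure.

The effect matters when the embeddings occupy few dimensions. For $85$ million labels, the formula $(N^{2/D}-1)^2$ gives about $0.6$ at $D=64$, $4.5$ at $D=32$ and $77$ at $D=16$. These numbers only evaluate an asymptotic formula, and no experiments were run.

The analysis pools the clusterings in one objective, whereas NGAME visits them in sequence. It also does not claim that NGAME's hierarchical $k$-means is optimal in the sense of Definition 1. Sequential training, anisotropic data and multiple positives remain open. So does the question of how far a deliberately higher clustering cost can reduce $m^*$.

## Appendix A: Full Proofs

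Let $\sigma$ be the uniform measure on the sphere. "Most" means all but $o(N)$ indices. For a nonempty bounded set $V$, define its support function and its *width* by
$$\varphi_V(y)=\sup_{z\in V}\langle y,z\rangle,\qquad \omega(V)=\int\varphi_V\,d\sigma\ \ge0 .$$
Write $q_j=\langle x_j,w_j\rangle$ and $p_{tj}=\langle c_t(j),w_j\rangle$.

Probabilistic claims are proved for fixed tolerances. Letting the tolerances shrink slowly gives events of probability tending to one, on which the remaining arguments are deterministic. Three standard facts are used throughout; see [14] for the first two.

- **(F1)** For fixed $s\in[0,1)$ and a unit vector $e$, the cap $\{y:\langle y,e\rangle\ge s\}$ has measure $(1-s^2)^{D/2}e^{o(D)}$.
- **(F2)** A 1-Lipschitz function on the sphere differs from its mean by more than $\delta$ on a set of measure at most $2e^{-c_0\delta^2D}$, with $c_0>0$ absolute.
- **(F3)** Fix $c,\delta>0$ and a deterministic family of at most $e^{c\delta ND/2}$ sets, each of measure at most $e^{-cD}$. With probability tending to one, none of them contains $\delta N$ data points. Indeed, each does so with probability at most $2^Ne^{-c\delta ND}$.

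The next two lemmas are proved in Section A.3.

**Lemma 1** (Widths). *The following hold simultaneously for all nonempty subsets $V$ of the unit ball.*

*(a) If $|V|\le\alpha^{D/2}e^{o(D)}$ with $\alpha\ge1$ fixed, then $\varphi_V\le\sqrt{1-1/\alpha}+o(1)$ outside a set of measure $o(1)$. The same bound holds for $\omega(V)$.*

*(b) If $|V|=o(N)$, most $i$ satisfy $\varphi_V(x_i)=\omega(V)+o(1)$.*

*(c) If $|V|\le N$, most $i$ satisfy $\varphi_V(x_i)\ge\omega(V)-o(1)$.*

**Lemma 2** (Clusterings).

*(a) Every clustering has cost at least $\rho^2-o(1)$. In an optimal clustering, most $i$ satisfy $\|x_i-c(i)\|=\rho+o(1)$ and $\langle x_i,c(i)\rangle=a^2+o(1)$.*

*(b) Let the clusterings be optimal. In a random batch from clustering $t$, replace $\langle x_i,w_j\rangle$ by $p_{tj}$ when $i,j$ share a cluster, and by $0$ otherwise. The mean absolute error is $o(1)$, uniformly in $W$. Hence*
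$$\mathcal L(W)=\mathbb E[\gamma-q_i+p_{tj}]_++\lambda\,\mathbb E[\gamma-q_i]_++o(1),\tag{1}$$
*where $t$ is uniform and $i,j$ are drawn independently from a uniform cluster of clustering $t$.*

*(c) Balanced $k$-means from independent uniform seeds, run for a fixed number of iterations, gives partitions satisfying Definition 2. For any independently seeded clusterings, most $j$ satisfy $\langle c_s(j),c_t(j)\rangle=a^4+o(1)$ for all $s\ne t$.*

### A.1 Proof of Theorem 1(a): Too Few Clusterings Destroy Retrieval

By Lemma 1(c), it suffices to show that $\omega(W)$ exceeds most $q_i$ by a constant. The proof has three steps.

1. Bound from below the width of any set that contains the vectors $Ax-\bar c$ for a non-negligible part of the sphere.
2. Transfer this bound to the data, uniformly over all clusterings.
3. Show that the highest-scoring classifiers point along such vectors.

For $A\ge0$ and $v\in(0,1]$, define $\Gamma(A,v)\ge0$ by
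$$\Gamma(A,v)^2=(1-v)(A-a^2)^2+\frac{A^2}{1/v+m(\kappa-1)} .$$

#### Step 1: An Entropy Bound

**Lemma 3.** *Fix $A$, $v$ and $\delta>0$. There is $\eta>0$ such that the following holds for large $D$. Take any $m$ lists of $K$ centres in the unit ball, and any nonempty compact set $P$ in the ball of radius $A+1$ with $\omega(P)\le\Gamma(A,v)-\delta$. Let $E$ be the set of unit vectors $x$ for which one can choose a centre $c_t$ from each list with*
$$\|x-c_t\|^2\le\rho^2+\eta,\qquad|\langle x,c_t\rangle-a^2|\le\eta,\qquad Ax-\frac1m\sum_tc_t\in P .$$
*Then $\sigma(E)\le e^{-\eta D}$.*

*Proof.* Here "Gaussian" means $\mathcal N(0,I/D)$. Write $h$ for differential entropy, $H$ for discrete entropy, and
$$\Lambda(X|Y)=\frac D{2\pi e}\,e^{2h(X|Y)/D}.$$
Three known inequalities are needed:

- the maximum entropy bound $\Lambda(X|Y)\le\mathbb E\|X-\psi(Y)\|^2$ for any function $\psi$ [15];
- the conditional entropy power inequality $\Lambda(X+\sqrt\varepsilon\,G\,|Y)\ge\Lambda(X|Y)+\varepsilon$, for a Gaussian $G$ independent of $(X,Y)$ [15];
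- any $Z$ with a density, finite entropy and finite second moment can be coupled with a Gaussian $G$ so that $\mathbb E\langle G,Z\rangle\ge\sqrt{\Lambda(Z)}$ [12].

If the lemma fails, there is a sequence of instances with $D\to\infty$, $\eta\to0$ and $\sigma(E)>e^{-\eta D}$. Let $X$ be a Gaussian conditioned on $X/\|X\|\in E$. Its norm keeps the Gaussian law, so $\mathbb E\|X\|^2=1$ and $\|X\|\to1$ in $L^2$. Moreover $\Lambda(X)=\sigma(E)^{2/D}\to1$.

Let $c=(c_1,\dots,c_m)$ be the first valid choice of centres for $X/\|X\|$. With independent Gaussians $G,G'$ and a fixed $\varepsilon>0$, put
$$Y=\sqrt{1-v}\,X+\sqrt v\,G,\qquad Y'=X+\sqrt\varepsilon\,G' .$$
Since $H(c_t|Y')=H(c_t)-h(Y')+h(Y'|c_t)$ and $H(c_t)\le\log K$,
$$e^{2H(c_t|Y')/D}\le\kappa\,\frac{\rho^2+\varepsilon}{1+\varepsilon}+o(1)\le1+(\kappa-1)\varepsilon+o(1).$$
The capacity of the Gaussian channel gives $I(X;Y,Y')\le\frac D2\log(1/v+1/\varepsilon)$. Also,
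$$h(X|c,Y,Y')\ge h(X)-I(X;Y,Y')-\sum_tH(c_t|Y').$$
Together these give
$$\frac1{\Lambda(X|c,Y,Y')}\le\Big(\frac1v+\frac1\varepsilon\Big)\big(1+(\kappa-1)\varepsilon\big)^m+o(1).$$

In the other direction, $h(X|c,Y,Y')=h(X|c,Y)+h(Y'|X)-h(Y'|c,Y)$. The entropy power inequality then gives
$$\frac1{\Lambda(X|c,Y,Y')}\ge\frac1{\Lambda(X|c,Y)}+\frac1\varepsilon .$$
Comparing the two bounds, and letting $D\to\infty$ and then $\varepsilon\to0$,
$$\Lambda(X|c,Y)\ge\frac1{1/v+m(\kappa-1)}-o(1).\tag{2}$$

Let $Z=AX-\frac1m\sum_tc_t$. For $A>0$ we have $\Lambda(Z|Y)\ge\Lambda(Z|c,Y)=A^2\Lambda(X|c,Y)$. Apply the coupling inequality conditionally on $Y$, followed by Jensen's inequality. This gives a Gaussian $G_2$, independent of $Y$, with
$$\mathbb E\langle G_2,Z\rangle\ge A\sqrt{\Lambda(X|c,Y)} .$$
For $A=0$, an independent Gaussian does the same.

Next, $\mathbb E\|Y\|^2=1$ and $\Lambda(Y)\to1$. The coupling inequality therefore gives a Gaussian $G_1$ with $\mathbb E\|G_1-Y\|^2\to0$. Take $G_1$ conditionally independent of $(X,G_2)$ given $Y$. Then $G_1$ and $G_2$ are independent, and
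$$\mathbb E\langle G_1,Z\rangle=\mathbb E\langle Y,Z\rangle+o(1)=\sqrt{1-v}\,(A-a^2)+o(1).$$

By (2), some Gaussian $G_3=G_1\cos\theta+G_2\sin\theta$ has $\mathbb E\langle G_3,Z\rangle\ge\Gamma(A,v)-o(1)$. But $Z$ is within $o(1)$ in $L^2$ of a random point of $P$, so $\mathbb E\langle G_3,Z\rangle\le\omega(P)+o(1)$. This contradicts the assumption on $P$. ∎

#### Step 2: From the Sphere to the Data

**Lemma 4.** *Fix $A$, $v$ and $\varepsilon>0$. For any $m$ optimal clusterings and any $I\subseteq[N]$ with $|I|\ge\varepsilon N$,*
$$\omega\big(\{Ax_j-\bar c_j:j\in I\}\big)\ge a_N\,\Gamma(A,v)-o(1).$$

*Proof.* Call this set $V$ and write $\Gamma=\Gamma(A,v)$. Suppose that $\omega(V)\le a_N\Gamma-\delta$ for a fixed $\delta>0$. Put $r=a_N\Gamma-\delta/2>0$, and fix $s\in(0,a_N)$ and $\delta'>0$ with $r/s\le\Gamma-2\delta'$. The plan is to enclose $V$ in a set of width below $\Gamma$ that is described by $o(N)$ vectors.

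By (F2), the set $\mathcal G=\{y:\varphi_V(y)\le r\}$ has measure $1-o(1)$. Draw $\lceil N/D\rceil$ independent uniform points and a further uniform point $g$. Fix an integer $k$. By (F1), with probability $1-o(1)$ at least $k$ of the points lie in the cap $\{\langle y,g\rangle\ge s\}$.

Given $g$, the first $k$ such points are independent and uniform in this cap, whose mean is $(s+o(1))g$. Their average is thus within $k^{-1/2}+o(1)$ of $sg$ in $L^2$. Each of them is marginally uniform on the sphere, so all $k$ lie in $\mathcal G$ with probability $1-o(1)$. Since $k$ is arbitrary, there is a set $R\subseteq\mathcal G$ with
$$|R|\le\lceil N/D\rceil,\qquad\int\operatorname{dist}(sg,\operatorname{conv}R)\,d\sigma(g)=o(1).$$

Let $\eta$ be given by Lemma 3 for $\delta'$, and fix a much smaller $\eta'>0$. Round $R$ and all centres to a fixed $\eta'$-net of the unit ball with at most $(3/\eta')^D$ points. With $R'$ the rounded set, define
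$$P=\{z:\ \|z\|\le A+1,\ \ \langle y,z\rangle\le r+(A+2)\eta'\ \text{ for all }y\in R'\}.$$
Every vector of $V$, recomputed with the rounded centres, lies in $P$. Furthermore,
$$s\,\varphi_P(g)\le r+(A+2)\eta'+(A+1)\big(\eta'+\operatorname{dist}(sg,\operatorname{conv}R)\big),$$
so $\omega(P)\le\Gamma-\delta'$ for small $\eta'$ and large $D$.

By Lemma 2(a), most $x_j$ with $j\in I$ lie in the set $E$ of Lemma 3 defined by $P$ and the rounded centres. This set has measure at most $e^{-\eta D}$. It belongs to a deterministic family of at most $(3/\eta')^{D(mK+\lceil N/D\rceil)}=e^{o(ND)}$ such sets. By (F3) it contains $o(N)$ data points, a contradiction. ∎

#### Step 3: The Highest-scoring Classifiers

First note that
$$\delta_0:=\min_{A\in[0,1]}\big\{a_N\Gamma(A,1/m)-(A-a^2)\big\}>0 .$$
Indeed, $\Gamma(A,1/m)^2=(1-\frac1m)(A-a^2)^2+A^2\rho^2/m$, so the expression is positive for $A\le a^2$. For $a^2<A\le1$ we have $A-a^2\le A\rho^2$, which gives
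$$\Gamma(A,1/m)^2\ge(A-a^2)^2\Big(1+\frac{\kappa-1}m\Big).$$
The inequality $a_N^2\big(1+\frac{\kappa-1}m\big)>1$ is equivalent to $m<m^*$.

Suppose that some near-minimizers have precision bounded away from zero along a subsequence. Pass to a further subsequence on which the empirical law of the $q_j$ converges, and let $q^\circ$ be the largest point in the support of the limit. Fix
$$0<\xi<\min\{(\gamma-\rho)/7,\ \delta_0/20\}.$$
Most $i$ have $q_i\le q^\circ+\xi$, and the set $J=\{j:q_j>q^\circ-\xi\}$ has size $\Omega(N)$.

For $j\in J$, replace $w_j$ by $w_j+\xi(w_j'-w_j)$, where $w'_j$ is a point of the unit ball chosen below. Every $q_j$ and $p_{tj}$ changes by at most $2\xi$.

By Lemma 2(a), most $j$ satisfy $q_j-p_{tj}\le\rho+o(1)$ for all $t$. So, apart from an $o(1)$ fraction of the terms of (1), each hinge with $j\in J$ has argument at least $\gamma-\rho-2\xi-o(1)$. It is therefore active both before and after the replacement. For $j\notin J$, the value $p_{tj}$ does not change. In both cases the term increases by at most $\Delta p_{tj}+[-\Delta q_i]_+$. Since $i$ and $j$ are each uniform on $[N]$,
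$$\Delta\mathcal L\le\frac\xi N\sum_{j\in J}\ \max_{A\in[0,1]}\langle Ax_j-\bar c_j,\ w_j-w'_j\rangle+o(1).$$

By the minimax theorem, $w_j'$ can be chosen to make the $j$-th summand equal to
$$-\min_{A\in[0,1]}\big\{\|Ax_j-\bar c_j\|-\langle Ax_j-\bar c_j,w_j\rangle\big\}\le0 .$$
Near-optimality gives $\Delta\mathcal L\ge-o(1)$. Hence most $j\in J$ have some $A_j\in[0,1]$ for which $z_j=A_jx_j-\bar c_j$ satisfies
$$\big\|z_j-\|z_j\|w_j\big\|^2\le2\|z_j\|\big(\|z_j\|-\langle z_j,w_j\rangle\big)=o(1).$$

Round $A_j$ and $\|z_j\|$ down to multiples of $\xi$. Some resulting pair $(A,\ell)\in[0,1]\times[0,2]$ is shared by a set $I\subseteq J$ of $\Omega(N)$ such indices. On $I$ we have $\|Ax_j-\bar c_j-\ell w_j\|\le3\xi$. Lemma 4 now gives
$$\ell\,\omega(W)\ge a_N\Gamma(A,1/m)-4\xi .$$
Taking the inner product with $x_j$ for a typical $j\in I$ gives $\ell q^\circ\le A-a^2+6\xi$.

Subtracting, $\ell(\omega(W)-q^\circ)\ge\delta_0/2$, and so $\omega(W)\ge q^\circ+\delta_0/4$. By Lemma 1(c), most $i$ satisfy
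$$\max_j\langle x_i,w_j\rangle\ge q^\circ+\delta_0/4-o(1)>q_i .$$
The precision therefore tends to zero, a contradiction. ∎

### A.2 Proofs of Theorems 1(b), 2 and 3: Independently Seeded Clusterings

Define $n_j$ by $\bar c_j=a^2x_j-\nu n_j$, and let $b_j=\langle n_j,w_j\rangle$. By Lemma 2(a,c), for most $j$ the vectors $x_j,n_j$ are orthonormal up to $o(1)$, and $\langle c_t(j),n_j\rangle=-\nu+o(1)$ for every $t$. So most $(q_j,b_j)$ lie within $o(1)$ of the unit disc, and all are bounded. With $M(q,b)=\rho^2q+\nu b$, the identity
$$q_j-\frac1m\sum_tp_{tj}=M(q_j,b_j)$$
holds exactly.

#### Step 1: Reduction to a Planar Problem

Associate with $\mathcal L_\mu$ and $\mathcal L^T$ the convex functions
$$f_\mu=[\gamma-M]_++\lambda[\gamma-q]_++2\mu(1-q),\qquad f^T=\log\big(e^{-M/T}+\lambda e^{-q/T}\big).$$
Let $f$ be either one, with minimum $f_{\min}$ and set of minimizers $F$ on the unit disc.

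**Lemma 5.** *For any near-minimizer, most $(q_j,b_j)$ lie within $o(1)$ of $F$. Unless $f=f_0$ and $f_{\min}=0$, the set $F$ is a single point of the unit circle.*

*Proof.* By Lemma 2(b), the triplet loss is given by (1), and
$$\mathcal L^T=\mathbb E\Big[\log\Big(\lambda+\frac1C\sum_{j\in Q}e^{p_{tj}/T}\Big)-\frac{q_i}T\Big]+o(1),$$
where $Q$ is the cluster of $i$ in clustering $t$. In both cases Jensen's inequality bounds the loss below by $f(\bar q,\bar b)-o(1)$, where $\bar q,\bar b$ are the averages over $j$.

The function $f$ is nonincreasing in $q$, so it has a minimizer $(q,b)$ on the circle. Let $w_j$ be the projection of $qx_j+bn_j$ onto the unit ball. Then $q_j=q+o(1)$ and $p_{tj}=q-M(q,b)+o(1)$ for most $j$. The minimum loss is therefore $f_{\min}+o(1)$.

Outside the excepted case, increasing $q$ from a minimizer strictly decreases $f$. Then $F$ is a convex subset of the circle, hence a single point. For a near-minimizer, $(\bar q,\bar b)$ converges to this point. The average of $q_j^2+b_j^2$ is at most $1+o(1)$, so the variance of $(q_j,b_j)$ tends to zero.

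In the excepted case, both expectations in (1) are $o(1)$. For independent $i,j$ in a fixed cluster,
$$\begin{aligned}\mathbb E[\gamma-q_j+p_{tj}]_+&=\int_{-1}^{1+\gamma}\mathbb P(q_j<s<\gamma+p_{tj})\,ds\\&\le\int_{-1}^{1+\gamma}\sqrt{\mathbb P(q_i<s)\,\mathbb P(s<\gamma+p_{tj})}\,ds\\&\le\sqrt{(2+\gamma)\,\mathbb E[\gamma-q_i+p_{tj}]_+}\,.\end{aligned}$$
Averaging over clusters and clusterings gives $\frac1N\sum_jf_0(q_j,b_j)=o(1)$. The claim follows by compactness. ∎

#### Step 2: A Criterion for Success

**Lemma 6.** *If most $(q_j,b_j)$ lie within $o(1)$ of a point $(q,b)$ of the circle with $q>a_N$, then $\mathrm{P@1}\to1$.*

*Proof.* The hypothesis gives $\|w_j-(qx_j+bn_j)\|=o(1)$ for most $j$. Put $s=(q+a_N)/2$ and fix $i$.

Consider all choices of an index $j\ne i$ and one seed from each clustering such that every chosen seed has inner product $a+o(1)$ with $x_j$. By (F1), their expected number is $Ne^{o(D)}$. Each choice determines a candidate for $qx_j+bn_j$ that is independent of $x_i$. A candidate of norm at most $1+o(1)$ has inner product at least $s$ with $x_i$ with probability at most $e^{-cD}/N$, for some $c>0$. So for most $i$ no such candidate reaches $s$.

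This bounds by $s+o(1)$ the scores of all negative labels outside one set of $o(N)$ exceptions. By Lemma 1(a,b), most $x_i$ give every exceptional label a score of at most $a_N+o(1)$. Finally, most $i$ have $q_i=q+o(1)$, and $q>s$. ∎

#### Step 3: A Criterion for Failure

Let $\mathcal H$ be the closed half-disc on which $\rho_Nq\ge a_Nb$.

**Lemma 7.** *Let $m<m^*$. For every $W$, all but $o(N)$ correctly retrieved points have $(q_j,b_j)$ within $o(1)$ of $\mathcal H$.*

*Proof.* Put
$$d=\nu a_N/\rho_N=\rho^2\sqrt{m^*/m},\qquad A=a^2+d,\qquad v=\rho^2/(md)\le1 .$$
Then $1+m(\kappa-1)v=A/d$, so
$$\Gamma(A,v)^2=d^2(1-v)+Adv=d^2+\nu^2=\nu^2/\rho_N^2 .$$
Define
$$g_j=a_Nx_j+\rho_Nn_j=\frac{\rho_N}\nu(Ax_j-\bar c_j).$$
Most $g_j$ have norm $1+o(1)$. By Lemma 4, any $\Omega(N)$ of them form a set of width at least $a_N-o(1)$.

Suppose that a set $I$ of $\Omega(N)$ indices has $\|g_j\|=1+o(1)$ and $a_N\langle g_j,w_j\rangle\ge\omega(W)+\delta$, for a fixed $\delta>0$. For $y\sim\sigma$, let $j(y)\in I$ maximize $\langle y,g_j\rangle$, and let $\bar y=\mathbb E[y\mid j(y)]$. The vector $\bar y$ takes at most $N$ directions, so Lemma 1(a) gives
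$$\mathbb E\|\bar y\|^2=\mathbb E\langle y,\bar y\rangle\le(a_N+o(1))\sqrt{\mathbb E\|\bar y\|^2}.$$
Thus $\mathbb E\|\bar y\|^2\le a_N^2+o(1)$. The width bound says that $\mathbb E\langle\bar y,g_{j(y)}\rangle\ge a_N-o(1)$. Expanding the square, $\mathbb E\|\bar y-a_Ng_{j(y)}\|^2=o(1)$. It follows that
$$\omega(W)\ge\mathbb E\langle y,w_{j(y)}\rangle=\mathbb E\langle\bar y,w_{j(y)}\rangle\ge\omega(W)+\delta-o(1),$$
which is impossible.

Hence most $j$ satisfy $a_N\langle g_j,w_j\rangle\le\omega(W)+o(1)$. By Lemma 1(c), all but $o(N)$ correctly retrieved $j$ satisfy $q_j\ge\omega(W)-o(1)$. The lemma follows from the identity $q_j-a_N\langle g_j,w_j\rangle=\rho_N(\rho_Nq_j-a_Nb_j)$. ∎

#### Step 4: Locating the Minimizers

Identify an angle $\theta$ with the point $(\cos\theta,\sin\theta)$, so that $\theta_N$ is $(a_N,\rho_N)$ and $M(\theta_N)=\gamma_0$. The function $M$ has the unique maximizer $\theta_*$ on the disc. Since $\rho^4+\nu^2\le\rho^2$,
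$$M(\theta_*)=\sqrt{\rho^4+\nu^2}\le\rho\le\cos\theta_* .\tag{3}$$
The function $M+\lambda q$ is maximized at the angle $\theta_\lambda$ with $\tan\theta_\lambda=\sqrt{(\kappa-1)/m_\lambda}$. Thus $\theta_*>\theta_N$ exactly when $m<m^*$, and $\theta_\lambda>\theta_N$ exactly when $m_\lambda<m^*$. Write
$$f_{\rm lin}=(1+\lambda)\gamma-(M+\lambda q),$$
so that $f_0\ge f_{\rm lin}$ everywhere.

*Proof of Theorem 1(b).* By (3), $f_0=\gamma-M$ is positive on the disc, and its minimizer is $\theta_*<\theta_N$. Apply Lemmas 5 and 6. ∎

*Proof of Theorem 2(a).* A linear function whose gradient has angle in $(\theta_N,\pi/2]$ is maximized over $\mathcal H$ at $\theta_N$. It is strictly larger at slightly larger angles.

If $\gamma<a_N$, apply this to $M$, using $f_0\ge\gamma-M$ with equality near $\theta_N$. Otherwise $\gamma\ge a_N$ and $m_\lambda<m^*$. Apply it then to $M+\lambda q$, using $f_0\ge f_{\rm lin}$ with equality at $\theta_N$ and at slightly larger angles.

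In both cases no minimizer of $f_0$ lies in $\mathcal H$. By compactness the same holds for $f_\mu$ with small $\mu$. Apply Lemmas 5 and 7. ∎

When $m<m^*$, (3) also gives $\gamma_0<M(\theta_*)<a_N$, and $f_0(\theta_*)=0$ for $\gamma\le M(\theta_*)$. This proves the remark after Theorem 2.

*Proof of Theorem 2(b).* It suffices to find a point with $q>a_N$ at which $f_0$ is no larger than at any point with $q\le a_N$. Then $f_0$ has a minimizer with $q>a_N$. The penalty is decreasing in $q$, so the minimizer of $f_\mu$ also has $q>a_N$, and Lemmas 5 and 6 apply.

- If $m>m^*$, take $\theta_*$, which maximizes $M$ and has $q>a_N$.
- If $\gamma<\gamma_0$, take an angle slightly below $\theta_N$, where the first hinge vanishes.
- In the remaining case, $m\le m^*$, $\gamma>a_N$ and $\theta_\lambda<\theta_N$. By (3), $\gamma_0\le\cos\theta_*\le a_N<\gamma$, so $f_0=f_{\rm lin}$ near $\theta_N$. Over the part of the disc with $q\le a_N$, the function $M+\lambda q$ is maximized at $\theta_N$. It is larger at a slightly smaller angle, which is the required point. ∎

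*Proof of Theorem 3.* The function $f^T$ is strictly decreasing in $M$ and nonincreasing in $q$ for fixed $M$. Its minimizer therefore has $q\ge\cos\theta_*$. If $m>m^*$, this exceeds $a_N$, and Lemmas 5 and 6 apply.

Now let $m<m^*$, so that $\theta_*\notin\mathcal H$. For $\lambda=0$ the minimizer is $\theta_*$. For $\lambda\ge1$, the function $Tf^T$ converges uniformly to $-\min\{M,q\}$ as $T\to0$. By (3), the unique minimizer of this limit is $\theta_*$. So the minimizer of $f^T$ lies outside $\mathcal H$ for small $T$. Apply Lemmas 5 and 7. ∎

### A.3 Supporting Results

*Proof of Lemma 1.* Part (a) follows from (F1) and a union bound.

For (b), fix $\delta>0$ and round $V$ to a $\delta$-net of the unit ball. This changes $\varphi_V$ and $\omega(V)$ by at most $\delta$. For a rounded $V$, the set $\{|\varphi_V-\omega(V)|>\delta\}$ has exponentially small measure by (F2). There are at most $(3/\delta)^{\varepsilon ND}$ rounded sets of size at most $\varepsilon N$. So (F3) applies once $\varepsilon$ is small in terms of $\delta$.

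For (c), split $V$ into at most $D$ blocks of size at most $\lceil N/D\rceil$. By (F2) and a union bound, some block has width at least $\omega(V)-o(1)$. Apply (b) to that block. ∎

*Proof of Lemma 2(a,b).* Take any $2K$ or fewer vectors, and let $V$ be the set of their directions. The squared distance from $x_i$ to each vector is at least $1-[\varphi_V(x_i)]_+^2$. By Lemma 1(a,b), this is at least $\rho^2-o(1)$ for most $i$. The lower bound on the cost follows. In an optimal clustering the average is also at most $\rho^2+o(1)$, so $\|x_i-c(i)\|=\rho+o(1)$ for most $i$.

Now give each cluster an arbitrary vector of norm at most one, and write $e(i)$ for the vector of the cluster of $i$. Apply the same lower bound to the $2K$ vectors $c(i)\pm\delta e(i)$, choosing the better sign for each $i$:
$$\rho^2-o(1)\le\rho^2+o(1)-\frac{2\delta}N\sum_i|\langle x_i-c(i),e(i)\rangle|+\delta^2 .$$
Since $\delta>0$ is arbitrary,
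$$\frac1N\sum_i|\langle x_i-c(i),e(i)\rangle|=o(1)\quad\text{uniformly in }e.\tag{4}$$
Taking $e=c$ and using $\|x_i\|=1$ gives $\|c(i)\|^2=a^2+o(1)$ and $\langle x_i,c(i)\rangle=a^2+o(1)$ for most $i$. This proves (a).

For pairs in a common cluster, apply (4) with $e$ equal to the classifier of that cluster having the largest mean error. For the other pairs, Lemma 1(b) with $|V|=1$ gives $\sup_{\|w\|\le1}\frac1N\sum_i|\langle x_i,w\rangle|=o(1)$. Omitting the pairs $i=j$, and requiring distinct clusters, contributes $O(1/C+1/K)$. This proves (b). ∎

*Proof of Lemma 2(c).* Consider one list of seeds. Fix $s\in(0,a)$, let $\pi$ be the measure of a cap of level $s$, and let $Z(y)$ count the seeds with $\langle y,u\rangle\ge s$. Then $K\pi\to\infty$ and $\mathbb E\int Z^2d\sigma\le(K\pi)^2+K\pi$. So $\int Z^2d\sigma\le D(K\pi)^2$ with probability tending to one. By Cauchy-Schwarz, the caps around any $\delta K$ seeds cover measure at least $\delta^2/D$. By (F2), and since $s<a$ is arbitrary, any $\delta K$ seeds form a set of width at least $a-o(1)$.

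Take a maximal partial assignment of points to seeds, with capacity $C$ per seed, using only pairs with $\langle x_i,u\rangle\ge a-\delta$. If $\delta N$ points are unassigned, then a set $V$ of at least $\delta K$ seeds is unfilled. By maximality, the unassigned points have $\varphi_V(x_i)<a-\delta$, contradicting Lemma 1(b). Hence the best balanced assignment has mean inner product at least $a-o(1)$. With centres $au$, its cost is at most $\rho^2+o(1)$.

By (4), the cluster means of this partition are on average within $o(1)$ of the centres $au$. The next balanced assignment does not increase the cost measured from these means. Its cost measured from the centres $au$ is therefore again at most $\rho^2+o(1)$. Induction covers any fixed number of iterations.

Finally, fix $j$ and two distinct lists. The expected number of pairs of seeds, one from each list, that both have inner product $a+o(1)$ with $x_j$ is $e^{o(D)}$. Given $x_j$ and these inner products, the components of the two seeds orthogonal to $x_j$ have independent uniform directions. By (F1), the expected number of such pairs with $|\langle u,u'\rangle-a^2|>\delta$ tends to zero for each fixed $\delta>0$. The centres are $au$ and $au'$, which gives the last claim. ∎
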